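# A short proof of Kawasaki's duality theorem for three convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki showed that the problem of joining three closed convex sets in the plane by a shortest triple junction has a dual problem, in which one maximizes the smallest height of a triangle lying inside a separating triangle. Weak duality always holds, and strong duality holds when the primal problem has a non-degenerate minimum solution. We give a short self-contained proof of both assertions. It uses barycentric coordinates in place of the auxiliary minimization problems of the original proof.

## 1. Introduction

In the three-phase partition problem, a plane domain is cut into three parts by curves issuing from one point, and the total length of the curves is to be minimized. Local minimizers were obtained by Sternberg and Ziemer [10], and the stability of stationary curves was studied by Ikota and Yanagida [4].

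Kawasaki [6][7] treated a finite-dimensional version. Throughout, $C_1,C_2,C_3\subset\mathbb R^2$ are closed convex sets with non-empty interior, and $\Omega:=\operatorname{cl}\bigl(\bigcap_{i=1}^3C_i^c\bigr)$ is non-empty. The primal problem is

$$
(P)\qquad
\begin{array}{ll}
\text{Minimize}& f(X_0,\dots,X_3):=\displaystyle\sum_{i=1}^3\|X_i-X_0\|\\[2mm]
\text{subject to}& X_0\in\mathbb R^2,\quad X_i\in C_i\ \ (i=1,2,3).
\end{array}
$$

Adding the constraint $X_0\in\Omega$ gives the problem $(P_0)$. A feasible solution is *non-degenerate* if $X_i\ne X_0$ for $i=1,2,3$.

The main theorem of [7] relates these problems to a maximization problem $(D)$ over triangles. Its proof attaches to each triangle an auxiliary problem of type $(P)$, evaluates that problem by a result of [6], and compares the values for nested triangles. It also uses a characterization of minimum solutions, for whose proof the reader is referred to [6].

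Our purpose is to prove the same theorem directly. We observe that an affine function with values in $[0,1]$ on a triangle of smallest height $h$ has slope at most $1/h$. Applied to the three barycentric coordinates of a separating triangle, this gives weak duality in one line. There is no auxiliary problem to solve, and the heights of nested triangles need not be compared. For strong duality we write down the barycentric coordinates of Kawasaki's optimal triangle. No result of [6] or [7] is used.

Section 2 describes separating triangles and proves the slope bound. Section 3 derives the first-order conditions for $(P)$, and Section 4 states and proves the duality theorem.

As for notation, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. A triangle $\Delta$ is the convex hull of three non-collinear points, and $h(\Delta)$ is its smallest height. We put $\sup\emptyset=-\infty$.

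## 2. Separation and barycentric coordinates

We begin with the classical case in which the three sets are points, so that $(P)$ is the Fermat–Torricelli problem. Viviani's theorem says that the distances from a point of a regular triangle to its sides add up to the height. Its use in locating the Fermat point goes back to Torricelli (see [3]). The resulting duality with circumscribed regular triangles is associated with Fasbender [2].

For a general triangle, Viviani's identity takes a weighted form (see e.g. [1, Section 2.1]), which says that barycentric coordinates add up to one. This is the form we use.

Recall that the *barycentric coordinates* of a triangle $\Delta$ are the affine functions $\lambda_1,\lambda_2,\lambda_3$ on $\mathbb R^2$ such that $\lambda_i$ is $0$ on the $i$-th side and $1$ at the opposite vertex. They satisfy

$$
\lambda_1+\lambda_2+\lambda_3=1\ \text{ on }\mathbb R^2,\qquad \Delta=\{\lambda_1\ge0,\ \lambda_2\ge0,\ \lambda_3\ge0\}. \tag{2.1}
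$$

Conversely, three affine functions with sum $1$ are the barycentric coordinates of a triangle whenever $\nabla\lambda_1$ and $\nabla\lambda_2$ are linearly independent. Its vertices are the points where $(\lambda_1,\lambda_2)$ equals $(1,0)$, $(0,1)$ and $(0,0)$.

**Definition 2.1.** ([6][7]) A triangle $\Delta\subset\Omega$ *separates* $\{C_i\}_{i=1}^3$ if $\Delta=\bigcap_{i=1}^3H_i^+$ and $C_i\subset H_i^-$ for some pairs $H_i^+,H_i^-$ of opposite closed half planes.

When a triangle is an intersection of three half planes, each side lies on one of the three boundary lines, so the half planes are the sets $\{\lambda_i\ge0\}$. Hence $\Delta$ separates $\{C_i\}_{i=1}^3$ if and only if, with its sides suitably numbered,

$$
\lambda_i\le0\ \text{ on } C_i\qquad(i=1,2,3). \tag{2.2}
$$

The inclusion $\Delta\subset\Omega$ follows from (2.2), since the interior of $\Delta$, where all $\lambda_i$ are positive, meets no $C_i$.

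The next lemma is a form of the familiar fact that the minimal width of a triangle is its smallest height.

**Lemma 2.1.** *If an affine function $\lambda$ satisfies $0\le\lambda\le1$ on a triangle $\Delta$, then $\|\nabla\lambda\|\le1/h(\Delta)$.*

*Proof.* Rotate the plane so that $\nabla\lambda$ is vertical, and order the vertices from left to right, breaking ties arbitrarily. The vertical line through the middle vertex meets the opposite side. The chord so obtained is at least as long as the height from that vertex, so its length $\ell$ is at least $h(\Delta)$. Along this chord $\lambda$ changes by $\ell\|\nabla\lambda\|$, which is therefore at most $1$. $\square$

## 3. Necessary conditions for minimum solutions

We need only the necessity of the usual first-order conditions. They appear in [7] as Young's law and the transversality condition; see [5][8] for much more general versions.

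**Lemma 3.1.** *Let $(X_0,\dots,X_3)$ be a non-degenerate minimum solution for $(P)$, and put $e_i:=(X_i-X_0)/\|X_i-X_0\|$. Then*

$$
e_1+e_2+e_3=0,\qquad \langle e_i,Y-X_i\rangle\ge0\quad(Y\in C_i,\ i=1,2,3). \tag{3.1}
$$

*Proof.* By non-degeneracy, $f$ is differentiable at the solution. Its gradient in the unconstrained variable $X_0$ is $-(e_1+e_2+e_3)$, which must vanish. Its gradient in $X_i$ is $e_i$, and moving $X_i$ toward $Y$ within the convex set $C_i$ cannot decrease $f$. $\square$

## 4. Duality theorem

Kawasaki's dual problem is

$$
(D)\qquad
\begin{array}{ll}
\text{Maximize}& h(\Delta)\\[1mm]
\text{subject to}& \Delta\text{ is a triangle contained in some triangle }\Delta'\subset\Omega\\
&\text{that separates }\{C_i\}_{i=1}^3.
\end{array}
$$

**Theorem 4.1.** ([7, Theorem 4.1]) *Any feasible solutions $(X_0,\dots,X_3)$ for $(P)$ and $\Delta$ for $(D)$ satisfy $h(\Delta)\le\sum_{i=1}^3\|X_i-X_0\|$. Hence*

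$$
\sup(D)\le\inf(P). \tag{4.1}
$$

*If $(P)$ has a non-degenerate minimum solution, then*

$$
\min(P_0)=\min(P)=\max(D). \tag{4.2}
$$

*Proof.* Let $\lambda_i$ be the barycentric coordinates of a separating triangle $\Delta'\supset\Delta$, numbered as in (2.2). They take values in $[0,1]$ on $\Delta$. By (2.1), (2.2) and Lemma 2.1, in this order,

$$
1=\sum_{i=1}^3\lambda_i(X_0)\le\sum_{i=1}^3\bigl(\lambda_i(X_0)-\lambda_i(X_i)\bigr)\le\frac1{h(\Delta)}\sum_{i=1}^3\|X_i-X_0\|. \tag{4.3}
$$

This proves the first assertion and (4.1).

Now let $(X_0,\dots,X_3)$ be a non-degenerate minimum solution with value $L>0$. With $e_i$ as in Lemma 3.1, define

$$
\lambda_i(Y):=\frac{\langle e_i,X_i-Y\rangle}{L}\qquad(i=1,2,3).
$$

By (3.1), $\lambda_i\le0$ on $C_i$ and $\sum_i\lambda_i$ is constant. The constant is $1$, because $\lambda_i(X_0)=\|X_i-X_0\|/L$. The unit vectors $e_1,e_2$ are not parallel, since $\|e_1+e_2\|=\|e_3\|=1$. Thus the $\lambda_i$ are the barycentric coordinates of a triangle $\Delta^*$, which separates $\{C_i\}_{i=1}^3$ by (2.2).

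Each $\lambda_i$ has slope $1/L$ and rises from $0$ on a side to $1$ at the opposite vertex, so all heights of $\Delta^*$ equal $L$. Taking $\Delta=\Delta'=\Delta^*$ and using (4.1), we get $\max(D)=L$.

Finally, $\lambda_i(X_0)>0$ for every $i$, so $X_0\in\Delta^*\subset\Omega$. The minimum solution for $(P)$ is therefore feasible for the more constrained problem $(P_0)$, and $\min(P_0)=L$. $\square$

For completeness we include the simplified dual for bounded $\Omega$. The argument here is Kawasaki's.

**Theorem 4.2.** ([7, Theorem 4.2]) *If $\Omega$ is bounded, then $(D)$ has the same feasible solutions as*

$$
(D^*)\qquad\text{Maximize } h(\Delta)\text{ over all triangles }\Delta\subset\Omega.
$$

*Proof.* Feasible solutions for $(D)$ lie in $\Omega$. Conversely, let $\Delta\subset\Omega$ be a triangle. The open set $\operatorname{int}C_i$ misses $\bigcap_jC_j^c$, and hence misses $\Omega$ and $\Delta$. Two disjoint non-empty convex sets in the plane lie in opposite closed half planes. Since $C_i=\operatorname{cl}(\operatorname{int}C_i)$, we obtain $C_i\subset H_i^-$ and $\Delta\subset H_i^+$.

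The closed convex set $\Delta':=\bigcap_iH_i^+$ contains $\Delta$, so it is the closure of its interior. That interior meets no $C_i$, whence $\Delta'\subset\Omega$. Being a bounded intersection of three half planes with non-empty interior, $\Delta'$ is a triangle, and it separates $\{C_i\}_{i=1}^3$. $\square$

## 5. Concluding remarks

In [7], the first inequality of Theorem 4.1 is written with $\min(P_\Delta)$ in place of $h(\Delta)$. Here $(P_\Delta)$ is the problem $(P)$ for the three closed half planes lying beyond the sides of $\Delta$. The equality $\min(P_\Delta)=h(\Delta)$ is an ingredient of the original proof [7, Proposition 3.1], and it is a consequence of ours.

Indeed, $\Delta$ separates these half planes, so (4.3) gives $f\ge h(\Delta)$. For equality, place $X_0$ at the vertex of a shortest altitude. This vertex lies in two of the half planes, so two of the $X_i$ can be taken equal to $X_0$, and the third can be taken at the foot of the altitude. The two formulations of Theorem 4.1 therefore agree.

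We also note that (4.3) uses neither convexity nor closedness of the sets $C_i$. Convexity enters Theorem 4.1 only through the inequality in (3.1).
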